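# Lossless Higher-order Count Sketch: How Many Repetitions Determine a Tensor

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order count sketch (HCS) compresses a tensor by hashing each mode separately, and it is usually run several times. We ask how many repetitions determine the input exactly. If one sketch has compression ratio $R$, at least $R$ are needed. We show that the answer depends on the tensor order $l$, with a threshold at $l\asymp\ln^2R$. The least number of modewise linear sketches that determine every tensor is $\Theta(R(1+l/\ln^2R))$ for all $R\ge2$. As $R\to\infty$, with modes of length at least 6, it is $(1+o(1))R$ if and only if $l=o(\ln^2R)$. Random HCS with balanced buckets attains these bounds unless the modes are exponentially long in a power of $R$. The upper bound comes from an unbiased decoder whose variance is exponentially small in its degree. The lower bound is a local lemma for sums of tensor products of subspaces.

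## 1 Introduction

Shi and Anandkumar (2019) introduced HCS to reduce the hash memory of count sketch while retaining tensor operations. HCS reshapes a vector of length $d=n^l$ into a tensor of order $l$ and hashes each mode into $m$ buckets. Its hash tables have only $O(l\,d^{1/l})$ entries, which favors a large order. They leave the choice of order open. In their experiments on tensor operations, they take the median of 20 independent sketches.

Repetition raises a question that the variance of one sketch does not answer. Once the sketches together hold as many numbers as the input, do they determine it? Generic unstructured linear maps do. However, all $m^l$ measurements in one HCS are built from the same $l$ small matrices, and different repetitions may measure the same information. We determine how much this costs.

**Main contributions:** We give an unbiased decoder of degree $r$ for repeated HCS and bound its variance (Theorem 3.1). It follows that, at low order, $(1+o(1))R$ random sketches determine all tensors at once. We then show that high order forces redundancy, for any choice of modewise matrices (Theorem 4.1). The bounds match up to an absolute constant and locate the threshold at $l\asymp\ln^2R$ (Theorem 4.2). Table 1 compares them with the bounds available from earlier work.

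*Table 1: Number of sketches that determine every tensor. Here $c>0$ is an absolute constant.*

| Source | Sketch | Bound |
|---|---|---|
| Dimension count | any linear | at least $R$ |
| Matrix Chernoff inequality | random HCS | $O(R\ln d)$ |
| Stationarity lemma | generic modewise | at most $R+m^l$ |
| Corollary 3.2 | random HCS | $R+O(Rl/\ln^2R+R^{1-c/2}\ln d)$ |
| Theorem 4.2 | best modewise | $\Theta(R+Rl/\ln^2R)$ |

**Related work:** Modewise sketches have mainly been studied as embeddings of small subspaces or low-rank tensors (Iwen et al., 2021). Our inputs have no structure. A stack of modewise sketches is the transpose of a partition-wise Khatri–Rao product, which appears in block term decompositions (De Lathauwer, 2008). For $m=1$, Vershynin (2020) proves that $(1-o(1))n^l$ random rank-one tensors are well conditioned when $l=o(\sqrt{n/\log n})$. For general $m$, the closest bounds we know follow from the matrix Chernoff inequality (Tropp, 2012) and from the stationarity lemma of Blomenhofer and Casarotti (2023). The first loses a factor $\ln d$. The second is asymptotically tight when a sketch has $o(\sqrt d)$ entries, but deteriorates for larger sketches.

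Our lower bound adapts the induction in the Lovász local lemma, which Ambainis et al. (2012) extended to relative dimensions of subspaces. Their bound of order $2^k/k^2$ for random quantum satisfiability has the same shape as ours. It uses locality of the constraints, whereas each of our sketches acts on every mode.

Our decoder averages over-relaxed sketch-and-project steps (Gower and Richtárik, 2015) over tuples of distinct samples. Kong and Valiant (2017) use such averages to estimate spectral moments. The variance calculation is guided by the inversion sums of Bożejko and Speicher (1991) and the square-root transition of Erdős and Schröder (2014). Our proofs do not rely on these results.

## 2 Preliminaries

**Count sketch.** Let $1\le m<n$ and $[n]=\{1,\dots,n\}$. A count sketch (Charikar et al., 2002) is the matrix $A\in\mathbb R^{m\times n}$ with $A(j,a)=s(a)\mathbf 1[h(a)=j]$. The signs $s(a)$ are independent, uniform and independent of $h:[n]\to[m]$. We allow two distributions for $h$. A *uniform* hash is a uniformly random function. A *balanced* hash is uniform among the functions whose bucket sizes differ by at most one.

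**Definition 2.1 (Modewise sketch).** A modewise sketch is a map $A_1\otimes\cdots\otimes A_l$ on $(\mathbb R^n)^{\otimes l}$, with $A_k\in\mathbb R^{m\times n}$. It is an HCS if the $A_k$ are independent count sketches. A family of sketches is *lossless* if its common kernel is zero.

For HCS, let $\alpha n$ be the expected number of nonempty buckets of $h$. For arbitrary matrices, let $\alpha=m/n$, which is also its value for balanced hashing. Throughout,
$$d=n^l,\qquad R=\alpha^{-l},\qquad \lambda=\ln R .$$
Thus $R$ is the compression ratio when empty counters are not counted. Norms are Frobenius norms, and all implied constants are absolute.

## 3 Repeated higher-order count sketch

Take $b$ independent copies of HCS, with matrices $A_{ik}$ for $i\in[b]$ and $k\in[l]$. Let $P_{ik}$ be the orthogonal projection onto the row space of $A_{ik}$, and put
$$Q_i=R\,P_{i1}\otimes\cdots\otimes P_{il}.$$
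Then $\mathbf EQ_i=I$, and $Q_i\mathcal T$ can be computed from the $i$th sketch of $\mathcal T$.

**Decoder of degree $r$.** For $1\le r\le b$, write $(b)_r=b(b-1)\cdots(b-r+1)$ and define
$$W_r=\frac1{(b)_r}\sum_{i_1,\dots,i_r\ \mathrm{distinct}}(I-Q_{i_1})\cdots(I-Q_{i_r}),\qquad \hat{\mathcal T}_r=(I-W_r)\mathcal T .$$
The operator $I-W_r$ is a combination of nonempty products of the $Q_i$. Hence $\hat{\mathcal T}_r$ depends on $\mathcal T$ only through its sketches. For $r=1$ it is the mean of the estimates $Q_i\mathcal T$.

**Theorem 3.1 (Recovery analysis for repeated HCS).** *There is an absolute constant $c\in(0,1)$ such that the following holds for $n\ge6$, with uniform or balanced hashing. Put*
$$G_r=\frac1{1-e^{-c\lambda^2/l}}+rR^{-c},\qquad \Delta_r=\Big(\frac{R\,G_r}{b-r+1}\Big)^r .$$
*For every tensor $\mathcal T$, the estimator $\hat{\mathcal T}_r$ is unbiased and $\mathbf E\|\hat{\mathcal T}_r-\mathcal T\|^2\le\Delta_r\|\mathcal T\|^2$. The $b$ sketches are lossless with probability at least $1-d\Delta_r$.*

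**Corollary 3.2 (Exact recovery).** *For $n\ge6$ and an absolute constant $C$, the sketches are lossless with probability at least $1-1/d$ whenever*
$$b\ \ge\ R+C\,\frac{Rl}{\ln^2R}+C\,R^{1-c/2}\ln d .$$

The proofs are in Appendix A.1.

**Remarks.** The last term is absorbed by the second if $\ln n\le R^{c/4}$. In that range, $(1+o(1))R$ sketches suffice when $l=o(\ln^2R)$. This is sharp: the expected rank of $b$ sketches is at most $bd/R$, so they are lossless with probability at most $b/R$.

The sum defining $W_r$ need not be evaluated. The estimate $\hat{\mathcal T}_r$ lies in the row space of the stacked sketches, and the minimum-norm least-squares solution is the projection of $\mathcal T$ onto that space. So least squares satisfies the same error bound.

Some lower bound on $n$ is necessary. For $n=2$ and $m=1$, each sketch reveals one random Walsh coefficient, and about $R\ln R$ sketches are needed.

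## 4 Repeated modewise sketches

We now allow arbitrary matrices, which may be dense and chosen jointly. Let $b^*(l,n,m)$ be the least size of a lossless family.

### 4.1 Lower bound

When $m>n/2$, two sketches with factors of full rank share at least $(2m-n)^l$ independent measurements. This is a fraction $q/R^2$ of the whole space, where
$$q=\max\{0,\ 1-(n/m-1)^2\}^l .$$
If $l$ is large compared with $\lambda$, then $q=\exp(-(1+o(1))\lambda^2/l)$. The next theorem shows how these overlaps accumulate.

**Theorem 4.1 (Redundancy of modewise sketches).** *For all $l\ge1$ and $m<n$,*
$$b^*\ \ge\ \max\Big\{R,\ \ l+1,\ \ (R-1)\Big(1+\frac q2\Big),\ \ \frac{R-e}{e(1-q)}\Big\}.$$

The proof is in Appendix A.2.

### 4.2 Choice of the order

**Theorem 4.2 (Threshold in the order).** *For all $l\ge1$ and $m<n$ with $R\ge2$,*
$$b^*=\Theta\Big(R\Big(1+\frac l{\ln^2R}\Big)\Big).$$
*If $n\ge6$, then $b^*\le R+O(Rl/\ln^2R)$. Along any sequence of parameters with $n\ge6$ and $R\to\infty$,*
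$$b^*/R\to1\quad\Longleftrightarrow\quad l=o(\ln^2R).$$

The proof is in Appendix A.3.

**Remarks.** The ratio $b^*/R$ is the number of counters stored per input entry. While $l=o(\ln^2R)$, raising the order saves hash memory at no leading-order cost in counters. Beyond $\ln^2R$, the cost grows linearly in $l$. By Corollary 3.2, when $n\ge6$ and $\ln n\le R^{c/4}$, no modewise sketch improves on balanced HCS by more than a constant factor.

## 5 Conclusion and future work

Repeated HCS can determine a tensor from essentially the minimum number of counters, provided the order is small compared with $\ln^2R$. Above that order, every modewise scheme is redundant.

Three points remain open. First, we have not found the leading constant at or above the threshold. The recursion in Appendix A.2 suggests that, as $R\to\infty$ with $q$ fixed, $b^*/R$ tends to the first positive zero of $\sum_j(-x)^jq^{\binom j2}/j!$. This is only a conjecture. Second, we do not know whether random HCS needs the term with $\ln d$ in Corollary 3.2. Third, Theorem 3.1 does not cover $n=3,4,5$. We have not optimized the constants, and the value of $c$ given by the proof is small.

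## Appendix A: Proofs of the theorems

### A.1 Analysis of the recovery error

The variance of the decoder is a sum over permutations. We bound the contribution of one mode to one permutation, and then sum over permutations in all modes at once.

Consider one count sketch, and let $B_a$ be the size of the bucket containing $a$. The projection onto its row space has entries
$$P(a,a')=s(a)s(a')\mathbf 1[h(a)=h(a')]/B_a .$$
Writing $B=B_1$, we have $\alpha=\mathbf E[1/B]$ and $\mathbf EP=\alpha I$. Put $Y=P/\alpha-I$, and for $a\ne a'$ let
$$u=\mathbf EY(a,a)^2,\qquad v=\mathbf EY(a,a')^2,\qquad \beta=\alpha(n-1)v .$$
Since $\mathbf EY^2=(1/\alpha-1)I$, we get
$$1-\beta=\alpha(1+u)=\mathbf E[B^{-2}]/\mathbf E[B^{-1}].\tag{1}$$

**Lemma A.1.** *For both hash distributions, $1-\beta\le\alpha^{1/3}$.*

*Proof.* Let $N$ be the size of a fixed bucket, conditioned on being nonempty. Summing over buckets instead of keys in (1) gives $1-\beta=\mathbf E[1/N]$.

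For balanced hashing, put $\rho=n/m$. If $\rho\le2$, then $\mathbf E[1/N]=(3-\rho)/2\le\rho^{-1/2}$. If $\rho\ge2$, then $\mathbf E[1/N]\le1/\lfloor\rho\rfloor\le\rho^{-1/2}$.

For uniform hashing, $B-1\sim\mathrm{Bin}(n-1,1/m)$ has mean $\mu=(n-1)/m$, and
$$\alpha=\int_0^1(1-x/m)^{n-1}dx\le\frac{1-e^{-\mu}}\mu\le\frac1{1+\mu/2}.$$
So $\alpha\mu\le2(1-\alpha)$. Cauchy–Schwarz gives $(1-\alpha)^2\le\mathbf E[(B-1)/B^2]\,\mu=\alpha\beta\mu$. Hence $1-\beta\le(1+\alpha)/2$, which is at most $\alpha^{1/3}$ for $\alpha\ge1/3$. Also, $N+1$ stochastically dominates $B$, so $\mathbf E[1/N]\le2\mathbf E[1/(N+1)]\le2\alpha$. This is at most $\alpha^{1/3}$ for $\alpha\le1/3$. ∎

Call the elements of $[r]$ *letters*. Let $Y_1,\dots,Y_r$ be independent copies of $Y$, and let $\sigma$ be an ordering of $[r]$. For $S\subseteq[r]$, let $Y_S$ be the product of the $Y_i$ with $i\in S$ in increasing order, and $Y_S^\sigma$ their product in the order $\sigma$. Define
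$$\psi_\sigma(S)=n^{-1}\,\mathbf E\operatorname{tr}\big[Y_S(Y_S^\sigma)^{\mathsf T}\big].$$

For $J\subseteq[r]$, list its elements in the order $\sigma$ as $z_1,\dots,z_t$, and set $z_{-1}=-1$, $z_0=0$. Call $z_j$ *predicted* if it is the first element of $J$ met on leaving $z_{j-1}$ along the integers in the direction $\operatorname{sign}(z_{j-1}-z_{j-2})$. Let $\operatorname{miss}(\sigma,J)$ count the elements of $J$ that are not predicted. Put
$$\gamma=\Big(\frac4{n-1}\Big)^{1/4}<1,\qquad \phi(\sigma)=\mathbf E_J\,\gamma^{\operatorname{miss}(\sigma,J)},$$
where $J$ contains each letter independently with probability $\beta$.

**Lemma A.2.** $\sum_{S\subseteq[r]}|\psi_\sigma(S)|\le\alpha^{-r}\phi(\sigma)$.

*Proof.* Averaging over the signs shows that, for $a\ne a'$,
$$\mathbf E\,Y(a,a')Y(x,x')=v\,\mathbf 1[\{x,x'\}=\{a,a'\}].$$
Also $|\mathbf E\,Y(a,a)Y(x,x)|\le u$.

Expand the trace as a sum over pairs of walks on $[n]$ with common endpoints. In a nonzero term, each letter either stays in place in both walks or crosses the same edge in both. So the first walk determines the second. Let $J\subseteq S$ be the set of letters that move, and $t=|J|$. The terms with this $J$ contribute at most
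$$((n-1)v)^{t}\,u^{|S|-t}\,\pi(J)$$
in absolute value, where $\pi(J)$ is defined as follows. Take a simple random walk $a_0,\dots,a_t$ on the complete graph $K_n$ with uniform start, and label its edges by $J$ in increasing order. Then $\pi(J)$ is the probability that these edges, taken in the order $\sigma$, also form a walk from $a_0$.

Summing over $S\supseteq J$ and using (1) gives $\sum_S|\psi_\sigma(S)|\le\alpha^{-r}\mathbf E_J\pi(J)$. It remains to show that $\pi(J)\le\gamma^{\operatorname{miss}(\sigma,J)}$.

Relabel $J$ increasingly as $[t]$, so that edge $i$ joins $a_{i-1}$ to $a_i$. Call $j\in[t]$ a *break* if $|z_j-z_{j-1}|\ne1$, and let $\nu$ be the number of breaks. They cut $z_0,\dots,z_t$ into $\nu+1$ monotone runs. Every letter of the first run is predicted, as is every letter after the first two in any other run. Hence $\operatorname{miss}(\sigma,J)\le2\nu$.

In a valid second walk, edge $i$ is crossed either forward, from $a_{i-1}$ to $a_i$, or backward. This orientation is constant on each run. Otherwise two consecutively crossed edges would have the same head or the same tail, and one of them would be a loop. The first run is crossed forward. So there are at most $2^\nu$ orientation patterns.

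Fix a pattern. Each break imposes an equation $a_x=a_y$ between the head of one edge, or the start $a_0$, and the tail of the next. Here $x\ne y$, because $|z_j-z_{j-1}|\ge2$. Each index occurs in at most two equations. The equations therefore form a loopless multigraph on $\{0,\dots,t\}$ with $\nu$ edges and maximum degree two.

A component with $k\ge2$ vertices has at most $k\le2(k-1)$ edges. Thus at least $\nu/2$ specified positions of the walk must repeat the value at a specified earlier position. Given the past, each does so with probability at most $1/(n-1)$. We conclude that
$$\pi(J)\le2^\nu(n-1)^{-\nu/2}=\gamma^{2\nu}\le\gamma^{\operatorname{miss}(\sigma,J)}.\qquad∎$$

**Lemma A.3.** *Let $\xi=\sqrt{1-\beta}$ and $g(j)=\max\{\xi,\ 1-\beta(1-\gamma)(1-\xi^j)\}$. Then*
$$\sum_\sigma\phi(\sigma)^l\le\Big(\sum_{j=0}^{r-1}g(j)^l\Big)^r .$$

*Proof.* Each letter of $J$ contributes the factor $\gamma+(1-\gamma)\mathbf 1[\text{predicted}]$. Expanding these factors writes $\phi(\sigma)$ as a sum over labelings of $[r]$. A letter is *out* with weight $1-\beta$, *free* with weight $\beta\gamma$, or *linked* with weight $\beta(1-\gamma)$. The set $J$ consists of the letters that are not out, and every linked letter must be predicted.

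Assign the labels in the order $\sigma$. Let $z',z$ be the last two letters placed in $J$, initially $-1,0$. A letter is *ahead* if it lies beyond $z$ in the direction $\operatorname{sign}(z-z')$. Only a letter $i$ that is ahead may be linked. Linking it *blocks* all unlabeled letters strictly between $z$ and $i$, and a blocked letter must later be labeled out. Every valid labeling obeys these rules.

We charge the weight $1-\beta=\xi^2$ of a blocked letter in two parts: $\xi$ when it is first blocked, and $\xi$ when it is labeled. Given any history, the total weight $w(i)$ of the choices for a next letter $i$ is then

- $\xi$, if $i$ is blocked;
- $1-\beta+\beta\gamma$, if $i$ is unblocked and not ahead;
- $1-\beta+\beta\gamma+\beta(1-\gamma)\xi^j$, if $i$ is unblocked and ahead, with $j$ unlabeled, unblocked letters strictly between $z$ and $i$.

Letters of the third kind have distinct values of $j$. The first two weights are at most $g(j)$ for every $j$. Hence, for every history,
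$$\sum_{i\text{ unlabeled}}w(i)^l\le\Gamma:=\sum_{j<r}g(j)^l .$$

Now build $\sigma$ and $l$ labelings together. Each step chooses the next letter and its $l$ labels. The $l$ histories may differ, giving weights $w_1,\dots,w_l$. By the AM–GM inequality, the total weight of a step is
$$\sum_i\prod_{k=1}^lw_k(i)\le\frac1l\sum_{k=1}^l\sum_iw_k(i)^l\le\Gamma .$$
After $r$ steps the total weight is at most $\Gamma^r$, and it includes every term of $\sum_\sigma\phi(\sigma)^l$. ∎

**Lemma A.4.** *For an absolute constant $c\in(0,1)$, we have $\sum_{j<r}g(j)^l\le G_r$.*

*Proof.* Put $\eta=\ln(1/\alpha)=\lambda/l$. Lemma A.1 gives $\beta\ge1-e^{-\eta/3}$ and $\xi\le e^{-\eta/6}$. Since $n\ge6$ and $\alpha\ge1/n$, we also have $\gamma\le(4/5)^{1/4}$ and $\gamma\le n^{-1/33}\le e^{-\eta/33}$.

If $\eta\le1$, these bounds give $\beta(1-\gamma)(1-\xi^j)=\Omega(\eta\min\{1,\eta j\})$. If $\eta\ge1$ and $j\ge1$, they give
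$$1-\beta(1-\gamma)(1-\xi^j)\le1-(1-e^{-\eta/33})^3 .$$
The right side is bounded away from $1$ and is at most $3e^{-\eta/33}$, so it is $e^{-\Omega(\eta)}$.

In all cases $g(j)\le\exp(-c\eta\min\{1,\eta j\})$. Therefore $g(j)^l\le e^{-cj\lambda^2/l}+R^{-c}$, and we sum over $j$. ∎

**Proof of Theorem 3.1.** The operators $Z_i=Q_i-I$ are independent and centered. So $\mathbf EW_r=0$, and the estimator is unbiased. Products over different sets of indices are orthogonal in expectation, which gives
$$\frac{\mathbf E\|W_r\|^2}d=\frac1{(b)_r}\sum_\sigma M(\sigma),\qquad M(\sigma)=\frac1d\,\mathbf E\operatorname{tr}\big[Z_1\cdots Z_r(Z_{\sigma(1)}\cdots Z_{\sigma(r)})^{\mathsf T}\big].$$
Expand $Z_i=\bigotimes_k(I+Y_{ik})-I$. A term has zero mean unless each $Y_{ik}$ occurs in both products or in neither. By independence of the modes and Lemma A.2,
$$M(\sigma)=\sum_{S_1\cup\dots\cup S_l=[r]}\ \prod_{k=1}^l\psi_\sigma(S_k)\le R^r\phi(\sigma)^l .$$
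Lemmas A.3 and A.4 now give $\mathbf E\|W_r\|^2\le d\Delta_r$.

The law of $W_r$ is invariant under conjugation by a signed permutation matrix in any mode. Sign changes force $\mathbf EW_r^{\mathsf T}W_r$ to be diagonal, and permutations force its diagonal entries to be equal. Hence $\mathbf E\|W_r\mathcal T\|^2\le\Delta_r\|\mathcal T\|^2$ for every $\mathcal T$.

Finally, $W_r$ fixes every tensor in the common kernel. If that kernel is nonzero, then $\|W_r\|^2\ge1$. Markov's inequality completes the proof. ∎

**Proof of Corollary 3.2.** Take $\delta=R^{-c/2}$ and $r=\lceil4\ln d/\delta\rceil$, so that $(1+\delta)^r\ge d^2$. By Theorem 3.1 it suffices that $b\ge(1+\delta)RG_r+r$. Since $1/(1-e^{-x})\le1+1/x$, the right side is at most
$$R+\delta R+\frac{2Rl}{c\lambda^2}+3rR^{1-c}.$$
Now use $\delta=O(\lambda^{-2})$ and $r\le5R^{c/2}\ln d$. ∎

### A.2 Analysis of the redundancy

Below, *generic* means outside a proper algebraic subset. Ranks are maximal at generic points, and finitely many generic conditions can be met at once.

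For rational $\theta\in(0,1]$ and $N$ with $\theta N$ an integer, define
$$\kappa_b(\theta,N)=N^{-l}\min\ \operatorname{codim}\sum_{i=1}^bU_{i1}\otimes\cdots\otimes U_{il}.$$
The minimum is over subspaces $U_{ik}\subseteq\mathbb R^N$ of dimension $\theta N$, and generic subspaces attain it. Taking $j$ copies in each mode shows that $\kappa_b(\theta,jN)\le\kappa_b(\theta,N)$. Hence $\kappa_b(\theta):=\inf_N\kappa_b(\theta,N)$ is the limit along any sequence of $N$ that is eventually divisible by every integer. Note that $\kappa_0=1$.

**Lemma A.5.** *For rational $\theta,\tau\in(0,1]$, we have $\kappa_b(\tau\theta)\le\mathbf E\,\kappa_X(\theta)$, where $X\sim\mathrm{Bin}(b,\tau^l)$.*

*Proof.* Choose a finite uniform probability space $\Omega$ carrying a random set $F(\omega)\subseteq[b]$ that contains each index independently with probability $\tau$. Take generic $U_{ik}\subseteq\mathbb R^N$ of dimension $\theta N$, and put
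$$U'_{ik}=\bigoplus_{\omega:\ i\in F(\omega)}U_{ik}\ \subseteq\ \bigoplus_{\omega\in\Omega}\mathbb R^N .$$
These subspaces have relative dimension $\tau\theta$. The tensor space splits into summands indexed by $(\omega_1,\dots,\omega_l)$. In each summand we see the original subspaces with $i\in\bigcap_kF(\omega_k)$. For a random summand, the number of these indices is distributed as $X$. Average the codimensions and pass to the limit in $N$. ∎

**Lemma A.6.** *For rational $\alpha\in(1/2,1)$ and $\alpha'=2-1/\alpha$,*
$$\kappa_{b+1}(\alpha)\ge\kappa_b(\alpha)-\alpha^l\kappa_b(\alpha').$$

*Proof.* Take generic $U_{ik}\subseteq\mathbb R^N$ of dimension $\alpha N$ for $0\le i\le b$, and put $U_i=\bigotimes_kU_{ik}$. After a change of basis, we may regard the $U_{0k}$ as fixed.

For $i\ge1$, the intersection $U_{0k}\cap U_{ik}$ has dimension $(2\alpha-1)N=\alpha'\cdot\alpha N$. Every subspace of $U_{0k}$ of that dimension arises as such an intersection. So these intersections form a generic family inside the spaces $U_{0k}$.

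Their tensor products lie in $U_0\cap\sum_{i\ge1}U_i$ and span a subspace of codimension $(\alpha N)^l\kappa_b(\alpha',\alpha N)$ in $U_0$. Adding $U_0$ to the sum increases its dimension by at most this amount. Divide by $N^l$ and pass to the limit. ∎

**Proof of Theorem 4.1.** Suppose that $b$ sketches are lossless. Counting dimensions gives $b\ge R$. If $b\le l$, choose nonzero $x_k\in\ker A_{kk}$ for $k\le b$, and any nonzero $x_k$ for $k>b$. Every sketch annihilates $x_1\otimes\cdots\otimes x_l$, a contradiction. So $b\ge l+1$.

If $q=0$, the other two bounds follow from $b\ge R$. Assume that $\alpha=m/n>1/2$, and write $p=1/R$ and $\kappa_j=\kappa_j(\alpha)$. The row spaces of the sketches span the tensor space, so $\kappa_b=0$. Note that $(\alpha'/\alpha)^l=q$.

Lemma A.5 with $\theta=1$ and $\tau=\alpha'$ gives $\kappa_j(\alpha')\le(1-pq)^j$. Summing Lemma A.6 over $j<b$ yields
$$0=\kappa_b\ge1-\frac{1-(1-pq)^b}q .$$
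Thus $(1-pq)^b\le1-q$, and
$$b\ge\frac{-\ln(1-q)}{-\ln(1-pq)}\ge\Big(q+\frac{q^2}2\Big)\frac{1-pq}{pq}\ge(R-1)\Big(1+\frac q2\Big).$$

For the last bound we may assume $R>e$. Lemma A.5 with $\theta=\alpha$ and $\tau=\alpha'/\alpha$, together with Lemma A.6, gives
$$\kappa_{j+1}\ge\kappa_j-p\,\mathbf E\,\kappa_{\mathrm{Bin}(j,q)} .\tag{2}$$
Put $z=e/R$. We show by induction that $\kappa_{j+1}\ge(1-z)\kappa_j$ for $0\le j\le(R-e)/(e(1-q))$. The earlier cases give $\kappa_i\le(1-z)^{-(j-i)}\kappa_j$ for $i\le j$. Hence
$$\mathbf E\,\kappa_{\mathrm{Bin}(j,q)}\le\Big(1+\frac{(1-q)z}{1-z}\Big)^j\kappa_j\le e\,\kappa_j ,$$
and (2) completes the step. So $\kappa_j>0$ throughout this range, and $b$ lies beyond it. ∎

### A.3 Analysis of the threshold

**Proof of Theorem 4.2.** Put $\rho=n/m=e^{\lambda/l}$.

*Lower bound.* If $l\le\lambda^2$, use $b^*\ge R$. If $2\le R\le2e$, use $b^*\ge l+1$. Otherwise $\lambda/l<1$, so $\rho-1\le2\lambda/l$ and $1-q\le4\lambda^2/l$. Theorem 4.1 then gives $b^*\ge Rl/(8e\lambda^2)$.

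*Upper bound for bounded $R$ or $n\le5$.* Set $b^*(0,n,m)=1$, and take $b=\lceil\rho\,b^*(l-1,n,m)\rceil$ sketches. In the last mode, let sketch $i$ keep the coordinates $(i-1)m+1,\dots,im$ modulo $n$. Use generic matrices in the other modes. Each slice is kept by at least $\lfloor b/\rho\rfloor\ge b^*(l-1,n,m)$ sketches, so it is determined. By induction,
$$b^*\le\sum_{k=0}^l\rho^k\le\frac R{1-m/n}\le R\Big(1+\frac l\lambda\Big).$$
This is $R+O(Rl/\lambda^2)$ for bounded $R$, and the middle expression is at most $5R$ for $n\le5$. From now on, $R$ is large and $n\ge6$.

*Upper bound for $l\le\lambda^4$.* We first shorten the modes. If $n\le jn_0$ and $m\ge jm_0$, then $b^*(l,n,m)\le b^*(l,n_0,m_0)$. To see this, take $j$ diagonal copies of each matrix, delete columns and add zero rows.

Let $L=l\lceil\lambda^2\rceil$. If $m\le L^2$, keep $(n_0,m_0)=(n,m)$. Otherwise take $j=\lfloor m/L\rfloor\ge L$, $m_0=L$ and $n_0=\lceil n/j\rceil$. In both cases
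$$\rho\le n_0/m_0\le\rho(1+2/L),\qquad 6\le n_0\le3RL^2 .$$
The new compression ratio is $R(1+O(\lambda^{-2}))$, and $\ln n_0=O(\lambda)$. Corollary 3.2 with balanced hashing gives $b^*\le R+O(Rl/\lambda^2)$.

*Upper bound for $l>\lambda^4$.* Put
$$n_1=\lceil\lambda\rceil,\qquad K=\lfloor l/(\lambda n_1)\rfloor,\qquad l_1=\lceil l/K\rceil,\qquad j=n-m .$$
Then $l_1=\lambda n_1+O(1)$, so $(n_1/(n_1-1))^{l_1}=\Theta(R)$. The previous case gives $b_1:=b^*(l_1,n_1,n_1-1)=O(R)$.

Since $j/n\le\lambda/l$, we have $Kjn_1\le n$. Split $\mathbb R^n$ into $Kj$ blocks of dimension $n_1$ and one remainder block. Color the former with $K$ colors, using each color $j$ times. To each color assign $b_1$ sketches. In every mode, such a sketch applies a generic $(n_1-1)\times n_1$ matrix to each block of its color, and the identity elsewhere. Each mode matrix has $n-j=m$ rows.

The tensor space is a direct sum of products of blocks, and every sketch acts separately on these summands. In any one product, some color occurs in at most $l_1$ modes. The $b_1$ sketches of that color are generic in those modes and are the identity in the others. They are lossless on this product, because $b^*$ is nondecreasing in the order. Hence $b^*\le Kb_1=O(Rl/\lambda^2)$.

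*The threshold.* If $l=o(\lambda^2)$, the upper bound gives $b^*/R\to1$. Otherwise $l\ge\varepsilon\lambda^2$ along a subsequence, for some $\varepsilon>0$. There $\lambda/l\to0$, so eventually $q\ge e^{-8\lambda^2/l}\ge e^{-8/\varepsilon}$. Theorem 4.1 gives $b^*/R\ge(1-1/R)(1+q/2)$, which eventually stays bounded away from $1$. ∎
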